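\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ok}{\mathcal{O}_D^{(k)}}
\newcommand{\Jk}{\mathcal{J}_D^{(k)}}
\newcommand{\lexpr}{\ell\mathrm{Expr}}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\wpol}{wPol}
\DeclareMathOperator{\imp}{Imp}
\DeclareMathOperator{\ar}{ar}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Least-Squares Proof of the Schneider--Viola Theorem\\
on Finite-Valued Languages over Infinite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
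\maketitle

\begin{abstract}
We give a short elementary proof of the theorem of Schneider and Viola that, for a
finite-valued language of any size over any domain, the cost functions improved by all its
(finitely supported) weighted polymorphisms form its local expressive power. A nearest point in
a finite-dimensional Euclidean space replaces Farkas' lemma for locally convex spaces.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks whether finitely many variables can be given values
in a fixed domain so as to meet a list of constraints. In a \emph{valued constraint satisfaction
problem (VCSP)}, each constraint instead charges a cost, and one looks for an assignment of small
total cost. The available cost functions form a \emph{valued constraint language}, which is
called \emph{finite-valued} when all costs are real numbers.

Over finite domains, the complexity of VCSPs with rational or infinite costs has been classified
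\cite{TZ,KO,KKR,Bulatov,Zhuk}. The algebraic approach to such classifications links the cost
functions that a language can express to its \emph{weighted polymorphisms}. This link was
established for finite languages by Cohen, Cooper, Creed, Jeavons, and \v{Z}ivn\'y~\cite{CCCJZ},
using Farkas' lemma. Fulla and \v{Z}ivn\'y~\cite{FZ} extended it to infinite languages with real
weights, still over finite domains, using the duality of convex cones.

For finite-valued languages over infinite domains, Schneider and Viola~\cite{SV} introduced the
\emph{local expressive power} and proved that it consists exactly of the cost functions improved
by all weighted polymorphisms of the language. Their proof starts from the infinite-dimensional
Farkas lemma of Swartz~\cite{Swartz}. They derive a variant for two cones, put suitable locally
convex topologies on two function spaces, and identify a topological dual. Finally, they extract
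the required coefficients and additive constant from a weak-$*$ approximation.

The contribution of this note is a proof of the same theorem that needs none of these steps. The
local expressive power tests only finitely many operations at a time. We fix these operations
\emph{first}, which leaves an approximation problem in a finite-dimensional space, however large
the domain and the language are. The least-squares residual of this problem is itself a weighted
polymorphism, and it can improve the given cost function only if it is zero. The only existence
theorem used is that a continuous function on a non-empty closed bounded subset of $\R^n$ attains
its minimum. As a complement, we answer a question from~\cite{SV} by a small example in which the
local expressive power exceeds the closure of the expressive power.

The ingredients of the proof are known. The cone we use is a local version of the one behind the
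finite-domain proofs in~\cite{CCCJZ} and, most closely, in~\cite{FZ}. Taking the residual of a
nearest point as a certificate is a classical argument; see Moreau~\cite{Moreau} and
Dax~\cite{Dax}. What we add is the observation that, once the operations are fixed, these
ingredients suffice for arbitrary domains.

\section{Preliminaries and Notation}

For a set $M$, we write $\R[M]$ for the set of functions $\alpha\colon M\to\R$ whose support
$\supp(\alpha):=\{x\in M\mid\alpha(x)\neq0\}$ is finite, and $\R_{\geq0}[M]$ for the set of
non-negative such functions. A sum weighted by $\alpha\in\R[M]$ is understood to range over
$\supp(\alpha)$.

Let $D$ be a set and $k$ a positive integer. The set of operations $D^k\to D$ is denoted by
$\Ok$, and $\Jk\subseteq\Ok$ is the finite set of \emph{projections}
$(x_1,\ldots,x_k)\mapsto x_i$. For $f\in\Ok$ and a matrix $S\in D^{r\times k}$, the tuple
$f(S)\in D^r$ is obtained by applying $f$ to each row of $S$.

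A \emph{cost function} of arity $r=\ar(\gamma)$ is a map $\gamma\colon D^r\to\R$, and a
\emph{finite-valued language} over $D$ is any set $\Gamma$ of cost functions. The
\emph{expressive power} $\langle\Gamma\rangle$ consists of the cost functions of the form
$x\mapsto\inf_{y\in D^n}\phi(x,y)$. Here $\phi$ is a rational constant plus a finite non-negative
rational combination of members of $\Gamma$, each applied to some of the variables in $(x,y)$. We
write $\overline{\langle\Gamma\rangle}$ for the closure of $\langle\Gamma\rangle$ in the topology
of pointwise convergence.

\section{Local Expressive Power}

Let $\Gamma$ be a finite-valued language over $D$, and put
$\mathrm{M}_k(\Gamma):=\{(S,\gamma)\mid\gamma\in\Gamma,\ S\in D^{\ar(\gamma)\times k}\}$. We call
$g\colon\Ok\to\R$ a \emph{$\Gamma$-sum} if there are $\lambda\in\R_{\geq0}[\mathrm{M}_k(\Gamma)]$
and $c\in\R$ such that
\[
g(f)\,=\,\sum_{(S,\gamma)}\lambda(S,\gamma)\,\gamma(f(S))+c\qquad\bigl(f\in\Ok\bigr).
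\]
With this abbreviation, and with the tuples $x^1,\ldots,x^k$ of \cite[Definition~3.1]{SV} written
as the columns of a matrix $X$, that definition reads as follows.

\begin{definition}\label{def:local}
A cost function $\rho\colon D^r\to\R$ lies in the \emph{local expressive power} $\lexpr(\Gamma)$
if, for all $\varepsilon>0$, $k\geq1$, $X\in D^{r\times k}$, and finite $\F\subseteq\Ok$, some
$\Gamma$-sum $g\colon\Ok\to\R$ satisfies
\begin{align}
\lvert\rho(f(X))-g(f)\rvert&\,\leq\,\varepsilon\qquad\text{for all }f\in\Jk,\label{eq:proj}\\
\rho(f(X))-g(f)&\,\leq\,\varepsilon\qquad\text{for all }f\in\F.\label{eq:all}
\end{align}
\end{definition}

\section{Weighted Polymorphisms}

\begin{definition}[{\cite[Definition~4.1]{SV}}]
A \emph{$k$-ary weighting} is a function $\omega\in\R[\Ok]$ such that $\sum_f\omega(f)=0$, and
$\omega(f)\geq0$ whenever $f\notin\Jk$. It \emph{improves} a cost function $\rho\colon D^r\to\R$ if
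\[
\sum_f\omega(f)\,\rho(f(X))\,\leq\,0\qquad\text{for all }X\in D^{r\times k}.
\]
The weightings, of all arities, that improve every member of $\Gamma$ are the \emph{weighted
polymorphisms} of $\Gamma$; they form the set $\wpol(\Gamma)$. For a set $\Omega$ of weightings,
$\imp(\Omega)$ is the set of cost functions improved by every member of $\Omega$.
\end{definition}

The result to be proved is the following.

\begin{theorem}[{Schneider and Viola \cite[Theorem~4.2]{SV}}]\label{thm:main}
For every set $D$ and every finite-valued language $\Gamma$ over $D$,
\[
\imp(\wpol(\Gamma))\,=\,\lexpr(\Gamma).
\]
\end{theorem}

\begin{remark}
The theorem is stated in~\cite{SV} for infinite $D$; the cardinality of $D$ plays no role in our
proof. By \cite[Propositions~3.3 and~3.4]{SV}, one has
$\overline{\langle\Gamma\rangle}\subseteq\lexpr(\Gamma)$, with equality for finite $D$. The
conclusion of~\cite{SV} asks whether, over infinite domains, the local expressive power is
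strictly larger than the expressive power. The next corollary shows that it can be, even after
taking the closure. Neither this remark nor the corollary is used in the proof of
Theorem~\ref{thm:main}.
\end{remark}

\begin{corollary}\label{cor:strict}
There is a language $\Gamma$ over a countable domain, consisting of one binary $\{0,1\}$-valued
cost function, such that $\lexpr(\Gamma)\not\subseteq\overline{\langle\Gamma\rangle}$.
\end{corollary}

\begin{proof}
Let $D:=\{-1,-\frac12,-\frac13,\ldots\}\cup\{0,1,2,\ldots\}$. Writing $[P]\in\{0,1\}$ for the
truth value of $P$, put $\gamma(x,y):=[x\leq y]$ and $\rho_a(x):=[x<a]$ for $a\in D$. Let
$\Gamma:=\{\gamma\}$ and $I:=\imp(\wpol(\Gamma))$.

Suppose that $\rho_a\in I$, and let $b$ be the successor of $a$ in $D$. For all $s,t\in D$ we have
$\rho_b(s)\leq\gamma(s,t)+\rho_a(t)$, with equality if $t=a$. Let $\omega\in\wpol(\Gamma)$ be
$k$-ary, let $x\in D^k$, and put $y:=(a,\ldots,a)\in D^k$. An operation $f$ of negative weight is
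a projection and so has $f(y)=a$. Therefore
\[
\sum_f\omega(f)\rho_b(f(x))\,\leq\,\sum_f\omega(f)\gamma(f(x),f(y))+\sum_f\omega(f)\rho_a(f(y))
\,\leq\,0,
\]
that is, $\rho_b\in I$. Starting from $\rho_{-1}=0$, induction gives $\rho_{-1/n}\in I$ for all
$n\geq1$. Since weightings have finite support, $I$ also contains the pointwise limit $\rho_0$ of
these functions, and hence it contains $\rho_1$. By Theorem~\ref{thm:main},
$\rho_1\in\lexpr(\Gamma)$.

Now let $\mu(x)=\inf_{y\in D^n}\phi(x,y)$ be a unary member of $\langle\Gamma\rangle$. The value
of $\phi$ depends only on the relative order of its arguments. Both $0$ and $1$ have infinitely
many elements of $D$ on either side, so the tuples $(0,y)$ and $(1,y)$ realise the same order
patterns as $y$ ranges over $D^n$. Thus $\mu(0)=\mu(1)$, and this equality passes to
$\overline{\langle\Gamma\rangle}$. But $\rho_1(0)=1$ and $\rho_1(1)=0$.
\end{proof}

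\section{Nearest Points in Convex Cones}

The proof of Theorem~\ref{thm:main} uses one classical fact (cf.~\cite{Moreau}), which we prove in
full. We write $u\cdot v$ for the standard inner product on $\R^n$ and $\lVert u\rVert$ for the
Euclidean norm. A \emph{convex cone} is a subset of $\R^n$ that contains $0$ and is closed under
non-negative linear combinations. By continuity, the closure $\overline K$ of a convex cone $K$ is
again a convex cone.

\begin{lemma}\label{lem:nearest}
Let $K\subseteq\R^n$ be a convex cone and let $v\in\R^n$. There is a point $p\in\overline K$ whose
residual $\omega:=v-p$ satisfies
\[
\omega\cdot u\,\leq\,0\quad\text{for all }u\in K,\qquad\text{and}\qquad
\lVert\omega\rVert^2\,\leq\,\omega\cdot v.
\]
\end{lemma}

\begin{proof}
Let $p$ be a point of $\overline K$ nearest to $v$; it exists because
$\{q\in\overline K\mid\lVert v-q\rVert\leq\lVert v\rVert\}$ is compact and contains $0$. If
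$u\in K$ or $u=-p$, then $p+tu\in\overline K$ for $0<t\leq1$, and so
\[
0\,\leq\,\lVert\omega-tu\rVert^2-\lVert\omega\rVert^2\,=\,t^2\lVert u\rVert^2-2t\,\omega\cdot u.
\]
Dividing by $t$ and letting $t\to0$ gives $\omega\cdot u\leq0$. For $u\in K$ this is the first
claim, and for $u=-p=\omega-v$ it is the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($\supseteq$): Let $\rho\in\lexpr(\Gamma)$ be $r$-ary, let $\omega\in\wpol(\Gamma)$ be $k$-ary,
and let $X\in D^{r\times k}$. Given $\varepsilon>0$, choose a $\Gamma$-sum $g$ as in
Definition~\ref{def:local} for $\F:=\supp(\omega)$. As $\omega$ improves every member of $\Gamma$
and its weights sum to zero, $\sum_f\omega(f)g(f)\leq0$. The difference $\rho(f(X))-g(f)$ is at
most $\varepsilon$ if $\omega(f)>0$, by~\eqref{eq:all}. It is at least $-\varepsilon$ if
$\omega(f)<0$, by~\eqref{eq:proj}, since then $f$ is a projection. Hence
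\[
\sum_f\omega(f)\rho(f(X))\,\leq\,\sum_f\omega(f)\bigl(\rho(f(X))-g(f)\bigr)
\,\leq\,\varepsilon\sum_f\lvert\omega(f)\rvert.
\]
Letting $\varepsilon\to0$ shows that $\omega$ improves $\rho$.

\medskip
($\subseteq$): Let $\rho\in\imp(\wpol(\Gamma))$, and fix $\varepsilon$, $k$, $X$, and $\F$ as in
Definition~\ref{def:local}. Enlarging $\F$, we may assume that $\Jk\subseteq\F$. In the
finite-dimensional space $\R^{\F}$, consider the vector $v:=(\rho(f(X)))_{f\in\F}$ and the set
\[
K\,:=\,\bigl\{u\in\R^{\F}\bigm|\text{for some $\Gamma$-sum $g$, we have $u\leq g$ on $\F$ and
$u=g$ on $\Jk$}\bigr\}.
\]
This is a convex cone, because non-negative linear combinations of $\Gamma$-sums are
$\Gamma$-sums. Take $p$ and $\omega=v-p$ from Lemma~\ref{lem:nearest}, and extend $\omega$ by zero
to an element of $\R[\Ok]$. We apply the inequality $\omega\cdot u\leq0$ to three kinds of vectors
$u\in K$.
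\begin{itemize}
\item The constant vectors $1$ and $-1$ give $\sum_f\omega(f)=0$.
\item For $f\in\F\setminus\Jk$, the vector with entry $-1$ at $f$ and $0$ elsewhere lies in $K$
(take $g=0$). It gives $\omega(f)\geq0$.
\item For every $(S,\gamma)\in\mathrm{M}_k(\Gamma)$, the vector $(\gamma(f(S)))_{f\in\F}$ gives
$\sum_f\omega(f)\gamma(f(S))\leq0$.
\end{itemize}
Together these say that $\omega\in\wpol(\Gamma)$. Consequently $\omega$ improves $\rho$, and the
second inequality of Lemma~\ref{lem:nearest} yields
\[
\lVert\omega\rVert^2\,\leq\,\omega\cdot v\,=\,\sum_f\omega(f)\rho(f(X))\,\leq\,0.
\]
Thus $v=p\in\overline K$. Choose $u\in K$ with $\lVert v-u\rVert\leq\varepsilon$, and let $g$ be a
$\Gamma$-sum witnessing $u\in K$. Then $\lvert v-g\rvert=\lvert v-u\rvert\leq\varepsilon$ on $\Jk$,
and $v-g\leq v-u\leq\varepsilon$ on $\F$. These are~\eqref{eq:proj} and~\eqref{eq:all}, so
$\rho\in\lexpr(\Gamma)$.
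\end{proof}

\section*{Conclusion}

The characterisation of the local expressive power is a finite-dimensional fact. In the proof
above, the finitely many operations under test index the coordinates. The pairs $(S,\gamma)$,
through which the sizes of $D$ and $\Gamma$ enter, merely index vectors in a cone, and their
number is irrelevant to the existence of a nearest point.

By Corollary~\ref{cor:strict}, the local expressive power in Theorem~\ref{thm:main} cannot in
general be replaced by the closure of the expressive power. The example is a valued form of the
familiar gap between finitary and infinitary primitive positive definitions on infinite sets. Its
domain is well-ordered, so the language has no non-trivial automorphisms. For valued structures
with an oligomorphic automorphism group, it is noted in~\cite{BBS} as an open problem whether
fractional polymorphisms, defined there as arbitrary probability distributions, characterise
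expressibility. The present note does not address that problem.

\end{document}
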